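# SHARE: Sort, HAlve, REgress for Non-Linear Top-$K$ Reward Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays $K$ out of $N$ arms and observes one joint reward, an unknown non-linear function of the individual rewards. Algorithms such as DART assume that better arms make better subsets, and they find the best subset without learning this function. We ask how many plays are needed to learn the function itself, to mean squared error $\epsilon$ over all $\binom NK$ subsets. Under the ordering assumption alone, with no smoothness, the answer is
$$\tilde\Theta(N)+\exp\Big(\Theta\big((\epsilon^{-1}\log K)^{2/3}\big)\Big)$$
for $K\le N/2$ and $K^{-1.49}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is an absolute constant. At any fixed accuracy, the non-linear reward therefore costs about as many plays as a linear one. Our algorithm, SHARE, plays only uniformly random subsets and runs in time polynomial in this bound. The lower bound holds for adaptive agents with noiseless rewards.

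## 1 Introduction

We study the problem of predicting the joint reward of a subset of $K$ out of $N$ items when only joint rewards can be observed. Knowing the best subset is often not enough. A retailer has to price bundles that customers assemble themselves. A storage system has to predict the delay of whichever $K$ servers are available. Both need the values of subsets they have never tried.

Agarwal et al. (2021a) introduced DART for regret minimization with such rewards. Their central assumption is that exchanging an arm for a better one improves every subset. DART scores an arm by the average reward of random subsets that contain it. With an additional bi-Lipschitz assumption, these $N$ scores lead to the best subset.

The scores do not determine the values of the other subsets, and the standard ways of estimating those values have drawbacks. Treating subsets separately takes $\binom NK$ plays. A linear model is biased, since the ordering assumption permits interactions of every order.

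We show that the ordering assumption nevertheless places the reward close to a fixed linear space whose dimension is bounded independently of $N$. The **Sort, HAlve, REgress** (SHARE) algorithm sorts the arms by scores like those of DART. It then describes a subset by how it divides between successive halves of the sorted list, and estimates the reward's coefficients in a dictionary built from these divisions.

Put $L=\log(eK/\epsilon)$ and $\Lambda=(L/\epsilon)^{2/3}$. Our contributions are the following.

1. We construct $e^{O(\Lambda)}$ functions, depending only on the ranking and the problem parameters, whose span approximates every reward consistent with that ranking to mean squared error $\epsilon$.
2. We prove that SHARE attains this error with $\tilde O(N)+e^{O(\Lambda)}$ plays, without knowing the ranking.
3. We prove that every agent needs $\Omega(N+e^{\Omega(\Lambda)})$ plays when $K^{-\alpha}\le\epsilon\le\epsilon_0$, for any fixed $\alpha<3/2$.

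For example, when $K=N/2$, nearly linearly many plays give error $O(1/\sqrt{\log N})$. No polynomial number of plays improves on this order.

## 2 Related Works

Rejwan and Mansour (2020) study top-$K$ selection from full-bandit feedback with linear rewards. Agarwal et al. (2021a,b) bound the regret for ordered non-linear rewards. Wagde and Saha (2025) give gap-dependent bounds for identifying the best $K$ arms under an unknown monotone aggregation. These works seek the best subset. We know of no earlier bounds for estimating the whole non-linear reward in this model.

The closest results concern monotone functions. Bshouty and Tamon (1996) learn monotone Boolean functions of $n$ bits in time $n^{O(\sqrt n/\epsilon)}$. Blais et al. (2014) show that $2^{\Omega(\sqrt n/\epsilon)}$ queries are needed over a wide range of $\epsilon$. Harms and Yoshida (2020) and Black (2023) treat general product spaces. Ordinary monotonicity says nothing about sets of a single size. In the coordinates of Section 5 our rewards do become monotone, but these results then give an exponent of order $\sqrt N$, even when the ranking is known.

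Our Boolean rewards are the indicators of *shifted families* (see Klivans and Reiner, 2006). Isotonic regression in fixed dimension is studied by Han et al. (2019), and with unknown permutations by Pananjady and Samworth (2022). Adcock et al. (2024) use weighted Hermite expansions to characterize the sample complexity of Lipschitz maps of Gaussian inputs. Our expansion is similar in spirit, but its weights come from order rather than smoothness.

We borrow several tools. The halving construction is the dyadic quantile coupling of Komlós, Major and Tusnády (1975). Coefficient estimation follows Linial, Mansour and Nisan (1993). Bounding influences by first-order coefficients, and hiding random labels on an antichain, follow Bshouty and Tamon. The weight $u\sqrt{\log(1/u)}$ is that of Talagrand's (1993) isoperimetric inequality. The main new estimate is Lemma 4.

**Table 1: Plays for mean squared error $\epsilon$.**

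| Method | Setup | Plays |
|---|---|---|
| Play every subset | General | $O(\binom NK/\epsilon)$ |
| Least squares | Linear | $\tilde O(N/\epsilon)$ |
| Harms and Yoshida, in our coordinates | Boolean, ranking known | $\exp(\tilde O(\sqrt N/\epsilon^2))$ |
| SHARE (this paper) | Non-linear, ranking unknown | $\tilde O(N)+e^{O(\Lambda)}$ |
| Lower bound (this paper) | Non-linear, ranking unknown | $\Omega(N+e^{\Omega(\Lambda)})$ |

## 3 Problem Formulation

An action is a $K$-element subset of $[N]$. At time $t$ the arms generate rewards $X_{i,t}\in[0,1]$, and the reward vectors are i.i.d. over time. The agent plays an action $S_t$ and observes only $r_t=f((X_{i,t})_{i\in S_t})\in[0,1]$, where $f$ is symmetric and unknown. Let $\mu(S)$ be the expected reward of $S$.

**Assumption 1 (Ranked rewards).** There is a ranking of the arms such that
$$\mu(R\cup\{i\})\ge\mu(R\cup\{j\})$$
whenever $i$ is ranked above $j$ and $R$ consists of $K-1$ other arms.

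This is the weak form of Assumption 2 of Agarwal et al. (2021a). We do not use their bi-Lipschitz assumption. Without it, optimization is hopeless: the indicator of the best action is a ranked reward, and finding that action takes $\Omega(\binom NK)$ plays.

From now on $S$ is a uniformly random action, and $\|g\|^2=\mathbb E\,g(S)^2$. Let $T^*(N,K,\epsilon)$ be the least number of plays with which some adaptive randomized agent outputs $\hat\mu$ satisfying $\mathbb E\|\hat\mu-\mu\|^2\le\epsilon$ on every ranked instance.

We take $0<\epsilon\le1/2$ and $p=K/N\le1/2$. Larger $K$ reduces to this case by taking complements and reversing the ranking. The letters $c,C$ denote positive absolute constants that may change between occurrences. In proofs, arms are labelled by rank, with arm 1 the best.

Let $x_i=\mathbf 1\{i\in S\}$. The *main effects* of a function $g$ are $a_i(g)=\operatorname{Cov}(g(S),x_i)$. They sum to zero. We write $a_i=a_i(\mu)$.

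**Lemma 1.** *We have $a_1\ge\dots\ge a_N$. For every $g$, $\sum_i a_i(g)^2\le p\|g\|^2$. In particular, $\sum_i a_i^2\le p$.*

*Proof.* As in the analysis of DART, $a_i-a_j$ is a positive multiple of $\sum_R[\mu(R\cup\{i\})-\mu(R\cup\{j\})]$. The covariance matrix of $x$ has largest eigenvalue $K(N-K)/(N(N-1))\le p$. Hence
$$\|a(g)\|_2^2=\operatorname{Cov}\Big(g,\sum_i a_i(g)x_i\Big)\le\|g\|\sqrt p\,\|a(g)\|_2.\qquad\square$$

## 4 Lower Bound on Reward Estimation

**Theorem 2.** *There is an absolute $\epsilon_0>0$ such that $T^*\ge cN$ whenever $\epsilon\le\epsilon_0$. For each $\alpha\in(0,3/2)$ there is $c_\alpha>0$ such that*
$$T^*(N,K,\epsilon)\ge c_\alpha\big(N+e^{c_\alpha\Lambda}\big)\qquad\text{for }K^{-\alpha}\le\epsilon\le\epsilon_0 .$$

*Proof outline.* The first term is the cost of learning which arms form the better half. For the second, we round about $\Lambda$ of the counts $|S\cap[t]|$. The rounded vectors with a given sum form an antichain, so they can be labelled arbitrarily. One such antichain has probability at least $16\epsilon$ and is spread over exponentially many vectors. The full proof is in Appendix B. $\square$

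The theorem fails at $\alpha=3/2$. For $K=N/2$ and $\epsilon=K^{-3/2}$, playing every action $\lceil1/\epsilon\rceil$ times costs only $e^{O(K)}=e^{o(\Lambda)}$ plays.

## 5 Proposed SHARE Algorithm

**Halving coordinates.** Identify the arms with their positions in a ranking. Split an interval $J$ of at least two positions into its first $\lfloor|J|/2\rfloor$ positions $J'$ and the remainder $J''$. Starting from $[N]$, split repeatedly. The intervals that get split are the *nodes*.

Write $c_J=|S\cap J|$. Given $c_J=c$, the count $c_{J'}$ is hypergeometric. Let $q_{J,c}$ be its quantile function. Take independent uniform variables $U_J\in(0,1)$, and define the counts from the root downwards by
$$c_{[N]}=K,\qquad c_{J'}=q_{J,c_J}(U_J),\qquad c_{J''}=c_J-c_{J'}.$$
This produces a uniformly random action $S(U)$.

Nodes occur only at depths $d$ with $2^d<N$. At such a depth, $[N]$ is partitioned into $2^d$ intervals of length $\lfloor n_d\rfloor$ or $\lceil n_d\rceil$, where $n_d=N2^{-d}$. A node that is the $i$th of these from the nearer end has *level* $\ell(J)=\lfloor\log_2 i\rfloor$. Thus $\ell(J)\le d$, and each depth has at most $2^{\ell+1}$ nodes of level $\ell$.

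**Dictionary.** For a dyadic interval $Q\subseteq(0,1]$, the Haar function $\phi_Q$ equals $-|Q|^{-1/2}$ on the left half of $Q$, $|Q|^{-1/2}$ on the right half, and zero elsewhere. If $Q$ has length $2^{-s}$ and is the $k$th interval of that length from the nearer end, put
$$\omega_Q=\sqrt{s+1}\;k^{1/4}\ge1 .$$

An index $\nu$ assigns dyadic intervals $\nu_J$ to some of the nodes. The products $\Phi_\nu(U)=\prod_J\phi_{\nu_J}(U_J)$, including the empty product, form an orthonormal basis. With $\ell_0=\log_2(\Lambda/L)$, which may be negative, define
$$W_\ell=\begin{cases}2^{\ell-\ell_0},&\ell\le\ell_0,\\ 1+\ell-\ell_0,&\ell>\ell_0,\end{cases}\qquad \operatorname{cost}(\nu)=\sum_J W_{\ell(J)}\,\omega_{\nu_J}.$$
Here $\omega_{\nu_J}=0$ at unassigned nodes. The dictionary $\mathcal D$ consists of the indices of cost at most $\Lambda$ that use only nodes of depth at most $d_1=\lceil\log_2(K/\epsilon^2)\rceil$.

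The features of an action are $\chi_\nu(S)=\mathbb E[\Phi_\nu(U)\mid S(U)=S]$. Given $S$, the $U_J$ are independent and uniform on the intervals $\{u:q_{J,c_J}(u)=c_{J'}\}$. So $\chi_\nu$ is an explicit product of averages.

**Algorithm 1: SHARE$(N,K,\epsilon)$**

1. Set $\delta=\epsilon^2/L$, $T_1=\lceil10N\delta^{-2}\log(2N/\epsilon)\rceil$ and $T_2=\lceil|\mathcal D|/\epsilon\rceil$.
2. *Sort.* Play $T_1$ independent uniform actions. Rank the arms by decreasing $\hat a_i=T_1^{-1}\sum_t r_t\mathbf 1\{i\in S_t\}$.
3. *Halve.* Build the features $\chi_\nu$, $\nu\in\mathcal D$, from this ranking.
4. *Regress.* Play $T_2$ fresh uniform actions and set $\hat\theta_\nu=T_2^{-1}\sum_t r_t\chi_\nu(S_t)$.
5. Return $\hat\mu=\sum_{\nu\in\mathcal D}\hat\theta_\nu\chi_\nu$, clipped to $[0,1]$.

Removing an assignment from an index keeps it in $\mathcal D$, so $\mathcal D$ can be listed by adding one node at a time. By Theorem 6 below, time and storage are polynomial in $N$ and $e^\Lambda$.

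## 6 Error Analysis

We first bound the approximation error when the true ranking is used. We then bound the additional error caused by estimating the ranking.

### 6.1 Number of features needed to approximate the reward

Let $F(U)=\mu(S(U))$. For $u\in(0,1)$, define
$$\bar u=\min(u,1-u),\qquad j(u)=\lfloor\log_2(1/\bar u)\rfloor,\qquad\psi(u)=\bar u\sqrt{j(u)} .$$
For a step function $g$ with jumps of size $\lambda_u$, let $\operatorname{Per}(g)=\sum_u|\lambda_u|\psi(u)$. For a node $J$, let $g_J$ be $F$ viewed as a function of $U_J$ with all other variables fixed. Define
$$b_J=\mathbb E\operatorname{Per}(g_J),\qquad\gamma_J=\frac1{|J|}\sum_{i\in J',\,k\in J''}(a_i-a_k)\ge0 .$$
The quantity $b_J$ measures the whole effect of $U_J$, including its interactions. The quantity $\gamma_J$ involves only main effects.

These definitions also apply to any partition of $[N]$ into intervals, called *blocks*: draw the block counts first, then halve each block. Lemmas 3 and 5 hold in this generality. Lemma 4 and Theorem 6 concern the single block $[N]$.

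**Lemma 3.** *$F$ is non-decreasing in every $U_J$, and*
$$b_J\le13\gamma_J,\qquad b_J\le\frac{19\gamma_J}{\sqrt{p|J|}}+2e^{-p|J|/12}.\tag{1}$$
*Call $J$ heavy if $p|J|\ge48L$. The terms $2e^{-p|J|/12}$ sum to at most $\epsilon/K^2$ over the heavy nodes.*

*Proof sketch.* Raising $U_J$ exchanges arms of $J''$ for arms of $J'$. Every such exchange helps, so none is cancelled in $\gamma_J$. See Appendix C. $\square$

**Lemma 4.** *For every level $\ell$ and every depth $d$,*
$$\sum_{\ell(J)=\ell}b_J\le C\sqrt L\,2^{-\ell/2},\qquad\sum_{J\text{ of depth }d}b_J\le C\sqrt{K2^{-d}} .$$

*Proof sketch.* The main effects are sorted, so their differences telescope within each depth. Hardy's inequality then controls the sum over depths. See Appendix D. $\square$

Let $\hat F(\nu)=\mathbb E_U[F\Phi_\nu]$. With several blocks, it depends on the block counts.

**Lemma 5.** *For every node $J$, $\ \mathbb E\sum_\nu\omega_{\nu_J}\hat F(\nu)^2\le Cb_J$.*

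*Proof sketch.* Convexity reduces the claim to a function with a single jump. See Appendix E. $\square$

**Theorem 6.** *We have $|\mathcal D|\le e^{C\Lambda}$, and every ranked reward satisfies $\sum_{\nu\notin\mathcal D}\hat F(\nu)^2\le C\epsilon$.*

*Proof sketch.* About $L2^{\ell}$ relevant coordinates have level at most $\ell$, and we let these interact freely. By Lemma 4, interactions among the others can be cut off at order $\sqrt L\,2^{-\ell/2}/\epsilon$. Both numbers equal $\Lambda$ at $\ell=\ell_0$, which explains the exponent $2/3$. See Appendix F. $\square$

### 6.2 Error from misranking the arms

Arms with nearly equal main effects cannot be ranked reliably. The next lemma shows that they need not be.

**Lemma 7.** *Let $\eta=\delta\sqrt{p/N}$. Suppose a ranking $\pi$ places $i$ above $k$ whenever $a_i-a_k>\eta$. Then some $[0,1]$-valued $\mu'$ that is ranked by $\pi$ satisfies $\|\mu-\mu'\|^2\le C\epsilon$.*

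*Proof sketch.* Shuffling arms within blocks of similar main effects barely changes $\mu$, and $\pi$ is a product of two such shuffles. See Appendix G. $\square$

**Theorem 8.** *Under Assumption 1, SHARE satisfies $\mathbb E\|\hat\mu-\mu\|^2\le C\epsilon$. Consequently, for all $K\le N/2$ and $\epsilon\le1/2$,*
$$T^*(N,K,\epsilon)\le CN\log^7N+e^{C\Lambda}.$$

*Proof sketch.* The first phase meets the hypothesis of Lemma 7 with probability at least $1-\epsilon$. Theorem 6 then bounds the bias, and the variance is at most $|\mathcal D|/T_2$. See Appendix H. $\square$

**Remark 9.** In the range of Theorem 2, $L$ is of order $\log K$. Theorems 2 and 8 therefore give the formula in the abstract. If $K$ is at least a fixed power of $N$, then $\Lambda$ is of order $\log N$ exactly when $\epsilon$ is of order $1/\sqrt{\log N}$. This gives the example in the introduction.

## 7 Conclusion

We determined the cost of estimating a top-$K$ reward when better arms make better subsets, up to logarithmic factors in the linear term and constants in the exponent. Under this assumption alone, finding the best action can take order $\binom NK$ plays, while predicting typical actions to any fixed accuracy takes $\tilde O(N)$. High accuracy is exponentially expensive, with exponent $(\epsilon^{-1}\log K)^{2/3}$. The guarantees are for the uniform distribution on actions, and other distributions remain open.

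## Appendix A: A Hypergeometric Inequality

**Lemma 10.** *Choose a uniform $c$-subset of $[n]$, where $k=\min(c,n-c)\ge1$. Let $h$ count its elements among the first $\lfloor n/2\rfloor$ positions, and let $q$ be the quantile function of $h$. If $U$ is uniform and $j(u)\le4k$, then*
$$\operatorname{Cov}(\mathbf 1\{U>u\},q(U))\ge\sqrt k\,\psi(u)/13 .$$
*Every jump point $u\in(0,1)$ of $q$ satisfies $j(u)\le4k$.*

*Proof.* For the last claim, take complements if needed so that $c=k$. The two parts have sizes $n_1,n_2\ge\max(k,n/3)$. Every atom of $h$ therefore has probability
$$\binom{n_1}{y}\binom{n_2}{k-y}\Big/\binom nk\ \ge\ \frac{(n/3k)^k}{(en/k)^k}>2^{-4k}.$$
At a jump point, $\bar u$ is at least the probability of one atom.

For the inequality, suppose $u\ge1/2$. The other case follows by reversing signs below. Write $j=j(u)$. The covariance divided by $\bar u$ is the mean of $h-\mathbb Eh$ over its top $\bar u$-fraction. It is therefore at least $\mathbb E[h-\mathbb Eh\mid E]$ for any event $E$ of probability $2^{-j}\ge\bar u$. We construct $E$ by a grouping argument in the manner of Montgomery-Smith (1990).

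Pair each position of the first part with a distinct position of the second. Condition on the number of chosen elements in each pair. Let $M\le k$ be the number of pairs with exactly one. Then $h$ minus its conditional mean is half a sum of $M$ independent signs. Also
$$\mathbb EM=\lfloor n/2\rfloor\frac{2c(n-c)}{n(n-1)}\ge\frac k2 .$$

Divide the signs into $j$ groups, possibly empty, of sizes $M_g\le\lceil k/j\rceil\le5k/j$. Let $E$ be the event that every group sum is positive, with ties decided by fair coins. Its conditional probability is always $2^{-j}$, so $E$ is independent of the conditioning.

A sum of $m$ independent signs has mean absolute value at least $\sqrt{m/2}$ (Szarek, 1976). Hence
$$\mathbb E[h-\mathbb Eh\mid E]\ge\frac12\,\mathbb E\sum_g\sqrt{M_g/2}\ge\frac{\mathbb EM}{2\sqrt2}\sqrt{\frac j{5k}}\ge\frac{\sqrt{jk}}{13}.\qquad\square$$

## Appendix B: Proof of Theorem 2

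**The linear term.** The constant rewards $0$ and $1$ show that $T^*\ge1$ when $\epsilon<1/4$. We may therefore take $N$ large.

For $V\subset[N]$ of size $\lfloor N/2\rfloor$, let $h=|S\cap V|$ and $\mu_V=\mathbf 1\{h>\mathbb Eh\}$. This reward is ranked by any ranking that lists $V$ first. Lemma 10 at $u=1/2$ gives
$$\sum_{i\in V}a_i(\mu_V)=\mathbb E(h-\mathbb Eh)_+\ge\sqrt K/26 .$$
By symmetry, $a_i(\mu_V)$ takes one value of at least $c\sqrt K/N$ on $V$ and one negative value off $V$. Neither value depends on $V$. Lemma 1 now gives $\|\mu_V-\mu_{V'}\|^2\ge c|V\triangle V'|/N$.

A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sets. Greedy selection therefore gives $e^{cN}$ sets $V$ whose rewards have pairwise squared distance at least an absolute constant $c_0$.

Let the rewards be noiseless. For each value of its random seed, an agent making $T$ plays has at most $2^T$ possible outputs. Each output is at squared distance less than $c_0/4$ from at most one of these rewards. If $2^T\le e^{cN}/2$, the average error is thus at least $c_0/8$. Take $\epsilon_0=c_0/16$.

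**The exponential term.** Fix the ranking and reveal it to the agent. Let $H(t)=|S\cap[t]|$ and $v=\lceil128/p\rceil$, so that $128\le pv\le129$. Let $D,w\ge1$ be integers satisfying
$$2^Dvw\le N/4 .\tag{2}$$
Consider the $m=Dw$ positions
$$t_{s,i}=2^sv(w+i),\qquad0\le s<D,\quad1\le i\le w .$$
Each exceeds the preceding position, or zero for the first, by at least $2^sv$. All are at most $N/4$. For offsets $\theta_{s,i}\in[0,1)$, define
$$Y_{s,i}=\lfloor2^{-s/2}H(t_{s,i})+\theta_{s,i}\rfloor .$$
Let $\mathcal E$ be the event that $H\le K/2$ at the last position. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

*Step 1: every value of $Y$ is unlikely.* A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If its variance is $\sigma^2$, its characteristic function therefore has modulus at most $e^{-2\sigma^2z^2/\pi^2}$ on $[-\pi,\pi]$. Fourier inversion shows that every atom has probability at most $1/\sigma$.

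Reveal $H$ at the positions in increasing order. While $H\le K/2$, the fraction of the remaining arms that belong to $S$ lies in $[p/2,2/3]$. The increment leading to $t_{s,i}$ is then hypergeometric with variance at least
$$2^sv\cdot\frac p2\cdot\frac13\cdot\frac34\ge16\cdot2^s .$$
A prescribed value of $Y_{s,i}$ allows at most $2\cdot2^{s/2}$ values of this increment. It thus has conditional probability at most $1/2$. For every vector $y$, it follows that
$$\mathbb P(Y=y,\ \mathcal E)\le2^{-m}.\tag{3}$$

*Step 2: some value of $\sum Y_{s,i}$ is likely.* Let $Z=\sum_{s,i}2^{-s/2}H(t_{s,i})$. For $1\le t\le t'$,
$$\operatorname{Cov}(H(t),H(t'))=p(1-p)\frac{t(N-t')}{N-1}\le pt .$$
Therefore
$$\operatorname{Var}Z\le2pv\,w^3\sum_{s,s'}2^{-|s-s'|/2}\le CDw^3 .$$
With independent uniform offsets, the rounding errors given $S$ are independent, centred, and of variance at most $1/4$. We can thus fix offsets for which
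$$\mathbb E\Big(\sum Y_{s,i}-\mathbb EZ\Big)^2\le\operatorname{Var}Z+m/4\le CDw^3 .$$
By Chebyshev's inequality, the sum lies with probability at least $3/4$ in a set of $C\sqrt{Dw^3}$ integers. So for some integer $z$ and an absolute constant $c_1$,
$$\mathbb P\Big(\sum Y_{s,i}=z,\ \mathcal E\Big)\ge\frac{c_1}{\sqrt{Dw^3}} .\tag{4}$$

*Step 3: the rewards.* Give each integer vector $y$ with sum $z$ an independent fair bit $\zeta_y$. Let $\mu(S)$ be $0$, $\zeta_{Y(S)}$ or $1$ according as $\sum Y_{s,i}$ is below, equal to or above $z$. Exchanging an arm for a better one decreases no coordinate of $Y$. It therefore leaves $Y$ unchanged or strictly raises its sum, so $\mu$ is ranked.

Each noiseless play reveals at most one bit, and the other bits remain fair. Suppose the right side of (4) is at least $16\epsilon$ and $T\le8\epsilon2^m$. By (3), the actions with unrevealed bits have probability at least $8\epsilon$. The expected error is then at least $2\epsilon$.

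*Step 4: parameters.* Choose
$$D=\lfloor(1-2\alpha/3)\log_2K\rfloor,\qquad w=\Big\lfloor\Big(\frac{c_1^2}{256\,\epsilon^2D}\Big)^{1/3}\Big\rfloor .$$
If $D=0$, then $K$ and $\Lambda$ are bounded in terms of $\alpha$. If $D\ge1$ and $w=0$, then $\epsilon^{-2}\le CL$, so $\Lambda\le CL\le C\log N$. In both cases the linear bound proves the theorem for small enough $c_\alpha$.

Otherwise, $\epsilon\ge K^{-\alpha}$ gives $2^Dw\le(c_1^2/256)^{1/3}K$. Thus (2) holds, provided $c_1$ was taken small enough. The right side of (4) is at least $16\epsilon$, and $m\ge c(D/\epsilon)^{2/3}\ge c_\alpha\Lambda$. Since $\epsilon\ge\Lambda^{-3/2}$, Step 3 gives $T^*\ge\Lambda^{-3/2}2^{c_\alpha\Lambda}$. Decreasing $c_\alpha$ and combining with the linear bound gives the stated inequality.

**Realizing the instances.** Given a ranked $\mu$ and $\tau\in[0,1]$, put
$$\mu_\tau(S)=(1-\tau)\mu(S)+\tau\sum_{i\in S}\frac{N-i}{NK}.$$
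Let the arm of rank $i$ have reward $(N-i+\xi_i)/N$, with independent uniform $\xi_i\in[0,1)$. From the unordered rewards, a symmetric $f$ can read both the set of ranks and $\xi=\sum_{i\in S}\xi_i\bmod1$. Let it return $\mathbf 1\{\xi<\mu_\tau(S)\}$.

At $\tau=0$ this realizes the noiseless instances above. For $\tau>0$ it satisfies the strict ordering assumption of Agarwal et al. (2021a). The law of $T$ observations changes by at most $T\tau$ in total variation, so the lower bound also holds under that strict assumption. $\square$

## Appendix C: Proof of Lemma 3

A uniform $(c+1)$-subset can be obtained by adding a random element to a uniform $c$-subset. Hence $q_{J,c}\le q_{J,c+1}\le q_{J,c}+1$. With $U$ fixed, raising the count of a node by one therefore raises the count of exactly one child by one. By induction, it adds one arm inside the node and removes none.

Raising $c_{J'}$ by one with $c_J$ fixed thus exchanges an arm of $J''$ for an arm of $J'$. By Assumption 1, $F$ is non-decreasing in $U_J$.

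Now fix all variables except $U_J$. This fixes $c_J$ and $k_J=\min(c_J,|J|-c_J)$. If $k_J=0$, then $g_J$ is constant. Otherwise $g_J$ jumps only where $q_{J,c_J}$ does, and summing Lemma 10 over its jumps gives
$$\operatorname{Cov}_{U_J}(g_J,c_{J'})\ge\sqrt{k_J}\,\operatorname{Per}(g_J)/13 .$$
Moreover,
$$c_{J'}-\mathbb E_{U_J}c_{J'}=c_{J'}-\frac{|J'|}{|J|}c_J=\frac1{|J|}\sum_{i\in J',\,k\in J''}(x_i-x_k).$$
The covariance therefore has expectation $\gamma_J$, and
$$\mathbb E\big[\sqrt{k_J}\operatorname{Per}(g_J)\big]\le13\gamma_J .$$
This proves the first bound in (1).

Chernoff bounds hold for sampling without replacement (Hoeffding, 1963). So $|c_J-p|J||\le p|J|/2$ except with probability $2e^{-p|J|/12}$. On that event $k_J\ge p|J|/2$, because $p\le1/2$. Since always $\operatorname{Per}(g_J)\le1$, the second bound follows.

Nodes of equal depth are disjoint, so each depth has at most $K$ heavy nodes. A heavy node of depth $d$ has $48\le p|J|\le2K2^{-d}$, so $2^d\le K$. There are thus at most $K^2$ heavy nodes. Each contributes at most $2e^{-4L}\le\epsilon/K^4$. $\square$

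## Appendix D: Proof of Lemma 4

For $0<y\le N$, let
$$A(y)=\frac1y\int_0^y\big(a_{\lceil z\rceil}-a_{N+1-\lceil z\rceil}\big)\,dz .$$
This is the mean of the top $y$ main effects minus the mean of the bottom $y$. It is non-increasing and non-negative.

Hardy's inequality states that taking running averages multiplies the $L^2$ norm by at most 2. With Lemma 1, it gives $\int_0^NA^2\le16p$. Hence
$$\sum_{e\ge0}n_eA(n_e)^2\le2\sum_{e\ge0}\int_{n_{e+1}}^{n_e}A^2\le32p .\tag{5}$$

Let $\Gamma_{d,\ell}$ be the sum of $\gamma_J$ over the nodes of depth $d$ and level $\ell$. We claim that
$$\Gamma_{d,\ell}\le n_d\,A(n_{d-\ell+2}).\tag{6}$$
Intervals of depth $d$ have length between $n_d/2$ and $2n_d$. So $\gamma_J$ is at most $n_d/2$ times the difference between the means of $a$ on $J'$ and on $J''$.

If $\ell=0$, there are at most two nodes. Their halves have at least $n_d/4$ elements, so each difference of means is at most $A(n_d/4)$.

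If $\ell\ge1$, each node has at least $(2^\ell-1)n_d/2\ge y:=n_{d-\ell+2}$ arms on either side of it. The nodes are disjoint and $a$ is sorted. The differences therefore sum to at most $a_{\lceil y\rceil}-a_{N+1-\lceil y\rceil}\le A(y)$. This proves (6).

When $pn_d\ge96L$, all nodes of depth $d$ are heavy. At these depths use the second bound in (1) and put $\beta_d=(pn_d)^{-1/2}$. At the other depths use the first bound and put $\beta_d=1$. Then
$$\sum_d\beta_d^2n_d\le\frac{1+\log_2K+192L}{p}\le\frac{CL}p .$$
Since $n_d=2^{1-\ell/2}\sqrt{n_d\,n_{d-\ell+2}}$, inequalities (5), (6) and Cauchy–Schwarz give
$$\sum_{d\ge\ell}\beta_d\Gamma_{d,\ell}\le2^{1-\ell/2}\sqrt{CL/p}\,\sqrt{32p}\le C\sqrt L\,2^{-\ell/2}.$$
The additive terms from (1) occur only if $2^\ell\le K$, and they then total at most $K^{-2}\le2^{-\ell/2}$. This proves the first claim.

Finally, (5) and (6) give $\Gamma_{d,\ell}\le C\sqrt{pn_d}\,2^{-\ell/2}$. Summing over $\ell$ and using $b_J\le13\gamma_J$ proves the second claim. $\square$

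## Appendix E: Proof of Lemma 5

By Parseval's identity in the other coordinates, it suffices to prove
$$\sum_Q\omega_Q\langle g,\phi_Q\rangle^2\le C\operatorname{Per}(g)$$
for every non-decreasing step function $g$ with values in $[0,1]$.

Up to an additive constant, $g=\sum_u\lambda_u\mathbf 1_{(u,1]}$ with $\lambda_u\ge0$ and $\sum_u\lambda_u\le1$. By Cauchy–Schwarz,
$$\langle g,\phi_Q\rangle^2\le\sum_u\lambda_u\langle\mathbf 1_{(u,1]},\phi_Q\rangle^2 .$$
It thus suffices to treat $g=\mathbf 1_{(u,1]}$. By symmetry take $u\le1/2$, and write $j=j(u)$, so that $2^{-j-1}<u\le2^{-j}$.

For each length $2^{-s}$, only an interval with $u$ in its interior contributes. If $s\le j$, that interval has $k=1$ and squared coefficient at most $u^22^s$. If $s>j$, it has $k\le2^{s-j}$ and squared coefficient at most $2^{-s}$. The sum is therefore at most
$$\sum_{s\le j}\sqrt{s+1}\,u^22^s+\sum_{s>j}\sqrt{s+1}\,2^{(s-j)/4}2^{-s}\le Cu\sqrt j=C\psi(u).\qquad\square$$

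## Appendix F: Proof of Theorem 6

**Approximation.** Since $\omega_Q\ge1$, Lemmas 4 and 5 show that the indices using a node deeper than $d_1$ have total squared coefficient at most
$$C\sum_{d>d_1}\sqrt{K2^{-d}}\le C\epsilon .$$
The same lemmas give
$$\sum_\nu\operatorname{cost}(\nu)\hat F(\nu)^2\le C\sqrt L\sum_{\ell\ge0}W_\ell2^{-\ell/2}\le C\sqrt L\,2^{-\ell_0/2}=\frac{CL}{\sqrt\Lambda}=C\epsilon\Lambda .$$
So the indices of cost above $\Lambda$ also contribute at most $C\epsilon$.

**Size.** At most $2y^6$ dyadic intervals have $\omega_Q\le y$. Hence
$$Z(W):=\sum_Qe^{-W\omega_Q}\le\sum_{n\ge1}2(n+1)^6e^{-Wn}.$$
This is at most $CW^{-7}$ for $W\le1$, and at most $Ce^{-W}$ for $W\ge1$.

Every index in $\mathcal D$ has $e^{\Lambda-\operatorname{cost}(\nu)}\ge1$. Summing over indices gives
$$|\mathcal D|\le e^\Lambda\prod_{J\text{ of depth}\le d_1}\big(1+Z(W_{\ell(J)})\big).$$
Since $d_1\le CL$, the product has at most $CL2^\ell$ nodes of level $\ell$. Therefore
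$$\log|\mathcal D|\le\Lambda+CL\sum_{\ell\le\ell_0}2^\ell(1+\ell_0-\ell)+CL\sum_{\ell>\ell_0}2^\ell e^{-(\ell-\ell_0)}\le\Lambda+CL2^{\ell_0}\le C\Lambda.\qquad\square$$

## Appendix G: Proof of Lemma 7

For $k\in\mathbb Z$, let $B_k=\{i:k\eta\le-a_i<(k+1)\eta\}$. These are consecutive, possibly empty, intervals. By Lemma 1,
$$\sum_kk^2|B_k|\le2p/\eta^2+2N\le4N/\delta^2 .$$
Cauchy–Schwarz then gives
$$\Big(\sum_k\sqrt{|B_k|}\Big)^2\le\sum_k\frac1{\delta^{-2}+k^2}\cdot\sum_k(\delta^{-2}+k^2)|B_k|\le\frac{CN}\delta .\tag{7}$$

**Shuffling within blocks.** Partition $[N]$ into the blocks $B_k\cup B_{k+1}$, using either all even $k$ or all odd $k$. On a block $B$, the main effects vary by at most $2\eta$. Its nodes of depth $d$ are disjoint and have size at most $2|B|2^{-d}$. Also, $\gamma_J$ is at most $|J|/4$ times the variation of $a$ on $J$. Thus
$$\sum_{J\subseteq B}\frac{\gamma_J}{\sqrt{|J|}}\le\sum_{d\ge0}\frac\eta2\sqrt{2|B|2^{-d}}\le C\eta\sqrt{|B|}.$$

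By Lemma 3, every node satisfies $b_J\le C\gamma_J\sqrt{L/(p|J|)}$, apart from additive terms at heavy nodes that total at most $\epsilon$. Lemma 5 and (7) now give
$$\mathbb E\operatorname{Var}(\mu(S)\mid\text{block counts})\le C\sum_Jb_J\le C\sqrt{L/p}\;\eta\sqrt{N/\delta}+C\epsilon=C\sqrt{L\delta}+C\epsilon\le C\epsilon .$$
A permutation $\sigma$ that preserves every block preserves both the block counts and the law of $S$. The triangle inequality therefore yields
$$\|\mu\circ\sigma-\mu\|\le C\sqrt\epsilon .\tag{8}$$

**Two shuffles suffice.** Let $\pi(i)$ be the position that $\pi$ gives arm $i$. Then $\mu'=\mu\circ\pi$ is ranked by $\pi$. Put $P_k=\bigcup_{l\le k}B_l$, an initial segment of $[N]$, and $E_k=\pi^{-1}(P_k)$.

By hypothesis, $\pi$ places every arm of $P_{k-1}$ above every arm outside $P_k$, for every $k$. It follows that
$$P_{k-1}\subseteq E_k\subseteq P_{k+1}.$$
For each even $k$, choose a permutation of $B_k\cup B_{k+1}$ that maps $E_k\setminus P_{k-1}$ onto $B_k$. These two sets have the same size. Let $\sigma$ be the product of the chosen permutations, so that $\sigma(E_k)=P_k$ for even $k$.

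Then $\rho=\pi\sigma^{-1}$ preserves $P_k$ for every even $k$. It therefore preserves the blocks of the odd partition. Applying (8) to both permutations gives
$$\|\mu\circ\pi-\mu\|\le\|\mu\circ\rho-\mu\|+\|\mu\circ\sigma-\mu\|\le C\sqrt\epsilon.\qquad\square$$

## Appendix H: Proof of Theorem 8

**Ranking.** The score $\hat a_i$ has mean $a_i+p\,\mathbb E\mu(S)$. Its summands lie in $[0,1]$ and have variance at most $p$. Since $\eta\le p$, Bernstein's inequality gives
$$\mathbb P\big(|\hat a_i-\mathbb E\hat a_i|>\eta/2\big)\le2\exp\Big(-\frac{T_1\eta^2}{10p}\Big)\le\frac\epsilon N .$$
So the hypothesis of Lemma 7 holds with probability at least $1-\epsilon$. Because the output is clipped, the failure event contributes at most $\epsilon$ to the error.

**Bias.** Condition on a ranking that satisfies the hypothesis, and build $S(U)$ from this ranking. Let $F=\mu(S(U))$ and $F'=\mu'(S(U))$. By Lemma 7, $\mathbb E(F-F')^2\le C\epsilon$. By Theorem 6, $F'$ is within squared distance $C\epsilon$ of the span of $\{\Phi_\nu:\nu\in\mathcal D\}$. Hence $\sum_{\nu\notin\mathcal D}\hat F(\nu)^2\le C\epsilon$.

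**Variance.** We have $\mathbb E\hat\theta_\nu=\mathbb E[\mu\chi_\nu]=\hat F(\nu)$ and $\operatorname{Var}\hat\theta_\nu\le\|\chi_\nu\|^2/T_2\le1/T_2$. Neither conditional expectation given $S$ nor clipping increases the distance to $\mu$. Therefore
$$\mathbb E\|\hat\mu-\mu\|^2\le\mathbb E\Big(\sum_{\nu\in\mathcal D}\hat\theta_\nu\Phi_\nu-F\Big)^2\le\frac{|\mathcal D|}{T_2}+\sum_{\nu\notin\mathcal D}\hat F(\nu)^2\le C\epsilon .$$

**Number of plays.** Since $1/\epsilon\le\Lambda^{3/2}$ and $\delta^{-2}\le\Lambda^6$, we have $T_2\le e^{C\Lambda}$ and $T_1\le CN\Lambda^6\log(2N\Lambda)$. If $\Lambda\le\log N$, then $T_1\le CN\log^7N$. Otherwise $N<e^\Lambda$, and $T_1\le e^{C\Lambda}$.

Running SHARE with $\epsilon/C$ in place of $\epsilon$ changes $\Lambda$ by a constant factor and proves the bound on $T^*$. $\square$
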